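# Queue Length Regret for Contextual Queueing Bandits at Every Load and Every Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual queueing bandit, a scheduler learns context-dependent service rates while serving a queue. Its regret is the expected excess of its queue length over that of an oracle. The known decaying bounds need logistic rates, spare capacity, and a sufficiently long run. We give one algorithm, CQB-IGW, whose guarantee covers every round, every load including overload, and every model class that can be learned by offline regression. Let $\delta_t=\sqrt{K\mathsf D(t)/t}$, where $K$ is the number of servers and $\mathsf D$ is the regression complexity, and let $1-\epsilon$ be the load. The regret in round $t$ is always $\mathcal O(t\delta_t)$, and it is $\mathcal O(\delta_t/\epsilon^2)$ once $\epsilon$ exceeds a constant multiple of $\delta_t$. The algorithm knows neither the load nor the horizon. For logistic rates in dimension $d$ and fixed $K$, the bounds are $\mathcal O(\sqrt{dt})$ and $\mathcal O(\epsilon^{-2}\sqrt{d/t})$, with no logarithmic factor. Matching lower bounds show that both rates, and the time at which one gives way to the other, are optimal for logistic and Hölder models.

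## 1 Introduction

A service platform seldom knows how quickly each of its servers will complete a given job. It must estimate this from the job's features and from past outcomes, and its mistakes accumulate as backlog. The backlog matters most when the platform is new or close to capacity, so a guarantee should cover those situations.

Bae, Kang and Lee (2026) formalized this problem as *contextual queueing bandits*. Their main result, Theorem 5.5, bounds the queue length regret at a known horizon $T$ by $\widetilde{\mathcal O}(T^{-1/4})$. Bae and Lee (2026a) improved the rate to $\widetilde{\mathcal O}(T^{-1/2})$. Their later algorithm WISE (Bae and Lee, 2026b) attains this rate without a known horizon or a lower bound $\sigma_0^2$ on the context covariance. It also needs spare capacity only on average over contexts.

Three restrictions are common to these results. The rates must be logistic, the load must be strictly below capacity, and the bound applies only after a waiting time. We remove the first two and determine the optimal order of that waiting time, together with the regret before it. The table shows leading terms, with the number of servers, the arrival rate and the range of the service rates held fixed.

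| Algorithm | Rates | Slack $\epsilon$ | Rounds covered | Regret |
|---|---|---|---|---|
| CQB-$\varepsilon$ (Bae, Kang and Lee, 2026) | logistic | positive for each context | one known, large $T$ | $\widetilde{\mathcal O}(d^{3/2}\sigma_0^{-5}\epsilon^{-3}T^{-1/4})$ |
| CQB-$\eta$-2 (Bae and Lee, 2026a) | logistic | positive for each context | one known, large $T$ | $\widetilde{\mathcal O}(d^{3/2}\mathrm{poly}(\sigma_0^{-1})\epsilon^{-7/2}T^{-1/2})$ |
| WISE (Bae and Lee, 2026b) | logistic | positive on average | large $t$ | $\widetilde{\mathcal O}(d\,\epsilon^{-9/2}t^{-1/2})$ |
| **CQB-IGW** | logistic | any sign | all $t$ | $\mathcal O(\sqrt{dt})$; $\mathcal O(\sqrt d\,\epsilon^{-2}t^{-1/2})$ if $\epsilon\ge C\sqrt{d/t}$ |
| **CQB-IGW** | general | any sign | all $t$ | $\mathcal O(t\delta_t)$; $\mathcal O(\delta_t/\epsilon^2)$ if $\epsilon\ge C\delta_t$ |

Our contributions are the following.

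- We reduce the problem to offline regression, with $\mathcal O(\log t)$ regression calls in $t$ rounds (Theorem 5.4). This gives decaying regret for sparse and nonparametric rates. In the logistic model it improves the earlier dependence on $d$ and $\epsilon$ and removes all logarithms.
- We make no stability assumption. A randomized admission rule lets the same algorithm learn which jobs to postpone when it cannot serve them all.
- We prove matching lower bounds, which hold even for policies that know the load and the horizon (Theorem 6.2). Consider logistic rates with fixed $K$ and small $\epsilon>0$. The minimax regret climbs to order $d/\epsilon$ at a time of order $d/\epsilon^2$. After a constant factor more time it has fallen to order $1/\epsilon$, and from there it decays as $t^{-1/2}$.

## 2 Related Work

**Queueing Bandits.** Krishnasamy et al. (2016) studied queue length regret without contexts and identified an early stage of growth followed by a late stage of decay. Freund, Lykouris and Weng (2023) measure the transient cost by the peak time-averaged queue length. Charging regret only to the current busy period is a standard device; see also Walton and Xu (2021). Contextual variants include retrial feedback (Bae, Son and Lee, 2026) and nonpreemptive service (Choi, Bae and Lee, 2026).

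The closest work is Bae and Lee (2026b), whose definition of slack we use. They prove a lower bound of order $\epsilon^{-2}t^{-1/2}$ for fixed $K$, based on the fact that an error persists for about $\epsilon^{-2}$ rounds. Ours adds the factor $\sqrt d$ and covers the early stage and overload. Bae, Kang and Lee (2026, Section 4) also note a nondecaying $\widetilde{\mathcal O}(\sqrt T)$ bound for logistic rates, whose derivation does not use slack.

**Bandits with Regression Oracles.** Inverse gap weighting (IGW) is due to Abe and Long (1999) and was developed by Foster and Rakhlin (2020). Our induction over epochs adapts that of Simchi-Levi and Xu (2022), which builds on Agarwal et al. (2014). Our admission cutoff acts like a resource price in contextual bandits with knapsacks (Agrawal, Devanur and Li, 2016; Han et al., 2023).

**Work Integrals.** Writing the number of jobs as an integral of the work above each priority level is the work integral method of Scully, Grosof and Harchol-Balter (2020). Scully, Grosof and Mitzenmacher (2022) apply it to estimated job sizes in steady state. Lemma 4.1 is a finite-time version that also allows wrong server choices.

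## 3 Problem Setting

There are $K$ servers and one queue, which is empty in round 1. In a nonempty round the scheduler selects a waiting job, with context $x\in\mathcal X$, and a server $k\in[K]$. The job leaves with unknown probability $f^*(x,k)$ and otherwise stays. Empty rounds give no feedback. At the end of round $s$ a job arrives if $A_s=1$. We call it job $s$ and write $x_s$ for its context.

The oracle knows $f^*$ and always selects a pair of largest success probability in its own queue. Let $Q(t)$ and $Q^*(t)$ be the two queue lengths at the start of round $t$. The queue length regret is
$$R_t=\mathbb E[Q(t)-Q^*(t)].$$

**Assumption 3.1.** For a known $\kappa\ge1$, the function $f^*$ takes values in $[1/\kappa,1]$.

**Assumption 3.2.** The variables $A_s\sim\mathrm{Bern}(\lambda)$ and $x_s\sim\mathcal D$ are independent of each other and of the past. Both $\lambda\in(0,1]$ and $\mathcal D$ are unknown.

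Let $\nu$ be a measure on $\mathcal X\times[K]$ of total mass at most 1. A *$\nu$-record* is blank with the missing probability. Otherwise it is a triple $(x,k,y)$, with $(x,k)$ distributed according to $\nu$ and $y\sim\mathrm{Bern}(f^*(x,k))$. Write $\|g\|_\nu^2=\int g^2\,d\nu$.

**Assumption 3.3.** A regression procedure is available that, for every $n$ and $\nu$, maps $n$ independent $\nu$-records to a function $\hat f$ with values in $[1/\kappa,1]$ such that
$$\mathbb E\exp\big(n\|\hat f-f^*\|_\nu^2/\gamma\big)\le e^{\mathsf D(n)}.$$
Here $\gamma\ge1$ is a constant. The function $\mathsf D(n)\ge\log(eK)$ is known and nondecreasing, and $\mathsf D(n)/n$ is nonincreasing.

Standard estimators, clipped to $[1/\kappa,1]$, meet this requirement. Let $\mu(z)=1/(1+e^{-z})$.

**Proposition 3.4.** Assumption 3.3 holds in the following cases.

(a) Suppose $f^*$ lies in a known class with sup-norm covering numbers $\mathcal N(\zeta)$. Least squares over a cover gives $\gamma=6$ and
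$$\mathsf D(n)=\log(eK)+\inf_{\zeta>0}\{\log\mathcal N(\zeta)+n\zeta^2\}.$$

(b) Suppose $f^*=\mu(\phi^\top\theta^*)$ for a known feature map $\phi(x,k)\in\mathbb R^p$. Suppose also that $\theta^*$ lies in a known compact convex set $\Theta$ on which $\dot\mu(\phi^\top\theta)\ge1/\kappa$. Maximum likelihood over $\Theta$ gives $\gamma=\mathcal O(\kappa^2)$ and $\mathsf D(n)=p+\log(eK)$.

The proof is in Appendix E. The entropy trade-off in (a) is the classical one (Yang and Barron, 1999). The model of Bae, Kang and Lee (2026) is case (b) with $\phi(x,k)=e_k\otimes x$ and $p=dK$. It satisfies Assumption 3.1 because $\mu\ge\dot\mu$.

Call $c=1/f^*\in[1,\kappa]$ the *size* of a job-server pair, and let $c^*(x)=\min_kc(x,k)$. The load, the slack and the statistical rate are
$$\rho=\lambda\,\mathbb E_{x\sim\mathcal D}[c^*(x)],\qquad \epsilon=1-\rho,\qquad \delta_n=\sqrt{K\mathsf D(n)/n}.$$
The slack may be zero or negative. If every context has a server of rate at least $\lambda+\epsilon'$ with $\epsilon'>0$, as Bae, Kang and Lee assume, then $\epsilon\ge\epsilon'$. Note that $\delta_n$ is nonincreasing, while $\sqrt n\,\delta_n$ is nondecreasing and at least 1.

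In the upper bounds, $C$ and $C_1,C_2,C_*$ depend only on $\kappa$ and $\gamma$, and do so polynomially. The value of $C$ may change between occurrences.

## 4 Challenges and New Techniques

**Selection Bias.** Earlier analyses charge each round with the gap between the best pair in the learner's queue and the pair it serves. The waiting jobs are a biased sample of $\mathcal D$, so those analyses rely on confidence intervals that hold at every context. Assumption 3.3 controls only an average error, and only on independent data. A scheduler does not naturally produce such data, because it postpones the jobs it believes to be slow. Nor can it simply try every job once: in overload this can displace a constant fraction of the useful service.

**Comparing Queues through Their Work.** We charge regret to jobs at their arrival, when their contexts are still unbiased. A *tagging policy* gives job $s$ a server $k_s$ and a score $u_s\in[0,1]$ on arrival and never changes them. In each nonempty round $i$ it serves either a job of highest score or a job that arrived before round $5i/6$.

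Attach independent uniform variables $U_{s,1},U_{s,2},\dots$ to job $s$. In both queues, the $j$th attempt on this job succeeds when $U_{s,j}$ is at most the success probability. Put $r_s=f^*(x_s,k_s)$ and $v_s=1/c^*(x_s)\ge r_s$. The numbers of attempts needed by the learner and by the oracle are
$$S_s=\min\{j:U_{s,j}\le r_s\}\ \ge\ S_s^*=\min\{j:U_{s,j}\le v_s\}.$$
We set both to zero when $A_s=0$. Define the *loss* of job $s$ by
$$\ell_s=(S_s-S_s^*)+S_s|u_s-r_s|.$$
The first term pays for a wrong server and the second for a wrong score.

Let $W(i)$ be the number of attempts still needed by the learner's jobs at the start of round $i$, so that $W(i+1)=(W(i)-1)^++S_i$. Fix $t\ge2$, let $\sigma$ be the last round $i<t$ with $W(i)\le1$, and set $\Lambda=(t-\sigma)\mathbf 1\{W(t)\ge1\}$. When $\Lambda\ge1$,
$$1\le W(t)=1+\sum_{s=t-\Lambda}^{t-1}(S_s-1).\tag{1}$$

**Lemma 4.1.** For every tagging policy and every event $\mathcal E\subseteq\{\Lambda\le t/6\}$,
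$$R_t\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{s=t-\Lambda}^{t-1}\ell_s\Big]+\mathbb E\big[\mathbf 1_{\mathcal E^c}W(t)\big].$$

**Rationing Service in Overload.** A *rule* is a function $\pi(k|x)\ge0$ with $\sum_k\pi(k|x)\le1$. It admits context $x$ to server $k$ with probability $\pi(k|x)$ and defers the job with the remaining probability. Write
$$\langle\pi,g\rangle=\lambda\,\mathbb E_{x\sim\mathcal D}\sum_k\pi(k|x)g(x,k),\qquad N(\pi)=\langle\pi,1\rangle,\qquad L(\pi)=\langle\pi,c\rangle.$$
Thus $N$ is the rate of admitted jobs and $L$ is the rate of admitted work.

The *fluid rule* $\pi^\circ$ uses only best servers. If $\rho\le1$, it admits every job and we set $b^\circ=\kappa$. If $\rho>1$, it admits the jobs with $c^*(x)<b^\circ$ and a fraction of those with $c^*(x)=b^\circ$. The threshold $b^\circ\in[1,\kappa]$ and the fraction are chosen so that $L(\pi^\circ)=1$. Let $N^\circ=N(\pi^\circ)$ and $L^\circ=L(\pi^\circ)=\min\{\rho,1\}$.

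**Lemma 4.2.** Every rule satisfies $L(\pi)-L^\circ\ge b^\circ(N(\pi)-N^\circ)$. Moreover, $\mathbb E\,Q^*(t)\ge(t-1)(\lambda-N^\circ)$.

Both lemmas are proved in Appendix A. At every load, we measure the quality of a rule by
$$\Gamma(\pi)=|L(\pi)-L^\circ|+\kappa|N(\pi)-N^\circ|.$$

## 5 Regret at Every Load and Every Time

**Idea and Outline.** The algorithm randomizes both the server and the admission decision, with probabilities that decrease inversely with the estimated gaps. It lowers an admission cutoff until the admitted work, including exploration, approximately fits the capacity. Training jobs that have waited too long receive one forced attempt. The training data are therefore independent whatever the queue does, and learning can be analyzed separately from queueing.

**Algorithm.** Epoch $m=0,1,\dots$ consists of three consecutive blocks of $n_m=2^m$ rounds. Every round $s$ of epoch $m$ satisfies
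$$n_m\le s\le6n_m-3.\tag{2}$$
The epoch uses an estimate $\hat f_m$ and the parameter $\eta_m=\delta_{n_m}$. Put $\hat c_m=1/\hat f_m$ and $\hat c_m^*(x)=\min_k\hat c_m(x,k)$, and let $\hat k_m(x)$ be the smallest minimizer. For a cutoff $b\in[1,\kappa]$, define the gaps
$$g_m(x,k)=\hat c_m(x,k)-\hat c_m^*(x),\qquad G_{m,b}(x,k)=g_m(x,k)+(\hat c_m^*(x)-b)^+.$$
The server distribution and the admission probability are
$$p_m(k|x)=\frac{\eta_m}{K(\eta_m+g_m(x,k))}\quad(k\ne\hat k_m(x)),\qquad a_{m,b}(x,k)=\frac{\eta_m+g_m(x,k)}{\eta_m+G_{m,b}(x,k)}.$$
The remaining mass of $p_m(\cdot|x)$, which is at least $1/K$, goes to $\hat k_m(x)$.

The resulting rule $q_{m,b}=p_ma_{m,b}$ is continuous and nondecreasing in $b$. It admits every job with $\hat c_m^*(x)\le b$. At every context it satisfies
$$q_{m,b}\ge\frac{\eta_m}{K(\eta_m+G_{m,b})},\qquad \sum_kq_{m,b}G_{m,b}\le\sum_kp_m(\eta_m+g_m)\le2\eta_m.\tag{3}$$
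For $m\ge1$ we estimate the admitted work by
$$\widetilde L_m(b)=\frac1{n_{m-1}}\sum_sA_s\sum_kq_{m,b}(k|x_s)\,\hat c_m(x_s,k),$$
where $s$ ranges over the second block of epoch $m-1$. Since $\hat c_m\le G_{m,b}+b$, (3) gives $\widetilde L_m(1)\le1+2\eta_m$. The cutoff in step 4 below therefore exists.

> **Algorithm 1: CQB-IGW**
>
> Initialize $\hat f_0\equiv1$ and $b_0=\kappa$. In each round of epoch $m$:
>
> 1. **Serve.** If the round is in the third block and some admitted job from this epoch's first block has never been attempted, serve such a job. Otherwise serve a job of highest score, if there is one. Job $s$ always uses server $k_s$.
> 2. **Tag.** If job $s$ arrives, draw $k_s\sim p_m(\cdot|x_s)$ and $I_s\sim\mathrm{Bern}(a_{m,b_m}(x_s,k_s))$. The job is *admitted* if $I_s=1$ and *deferred* otherwise. Its score is $u_s=I_s\hat f_m(x_s,k_s)$.
>
> At the end of epoch $m$:
>
> 3. **Fit.** Form one record for each round $s$ of the first block. It is $(x_s,k_s,\text{outcome of the first attempt})$ if a job was admitted in round $s$, and blank otherwise. Regress on these records to obtain $\hat f_{m+1}$.
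> 4. **Ration.** Set $b_{m+1}=\max\{b\in[1,\kappa]:\widetilde L_{m+1}(b)\le1+2\eta_{m+1}\}$.

Deferred jobs stay in the queue, count toward $Q(t)$, and are served when no admitted job is waiting. The third block is as long as the first, so every outcome needed in step 3 is observed in time. A job forced in round $i$ has age greater than $n_m>i/6$. Hence CQB-IGW is a tagging policy.

**Regret Analysis.** Let $\mathcal H_s$ be generated by $(A_i,x_i,k_i,I_i,S_i,S_i^*)$ for $i\le s$. This filtration reveals service requirements at arrival and is used only in the analysis. The first outcome of job $s$ is $\mathbf 1\{S_s=1\}$, so $\hat f_m$ and $b_m$ are $\mathcal H_{s-1}$-measurable for every round $s$ of epoch $m$. Write $q_m=q_{m,b_m}$ and $G_m=G_{m,b_m}$, and define
$$e_m(\pi)=\langle\pi,|\hat c_m-c|\rangle,\qquad \xi_m=\sup_b\big|\widetilde L_m(b)-\langle q_{m,b},\hat c_m\rangle\big|\ \ (m\ge1),\qquad \xi_0=0.$$

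The first lemma shows that accuracy is needed only on the pairs used by $q_m$ and $\pi^\circ$.

**Lemma 5.1.** For every $m$, $\ \Gamma(q_m)\le6\kappa\big(e_m(q_m)+e_m(\pi^\circ)+\eta_m+\xi_m\big)$.

The second shows that the algorithm reaches this accuracy, with an exponential tail.

**Lemma 5.2.** There are $\mathcal H_{s-1}$-measurable variables $h_s$ such that $\Gamma(q_m)+e_m(q_m)\le h_s$ for each round $s$ of epoch $m$. For $t\ge2$, the variable
$$Z_t=\max_{1\le n<t}\frac1n\sum_{s=t-n}^{t-1}h_s$$
satisfies $\mathbb P(Z_t>C_1(1+u)\delta_t)\le e^{-u\mathsf D(t)}$ for all $u\ge0$. In particular, $\|Z_t\|_2\le C\delta_t$ and $\|h_s\|_2\le\|Z_{s+1}\|_2\le C\delta_s$.

The third converts accuracy into a bound on the loss of a job.

**Lemma 5.3.** If $\epsilon\ge0$, then
$$\mathbb E[\ell_s(1+S_s)^4\mid\mathcal H_{s-1}]\le C_2h_s,\qquad \mathbb E[S_s\mid\mathcal H_{s-1}]\le1-\epsilon+C_2h_s.$$

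**Theorem 5.4.** Under Assumptions 3.1–3.3, CQB-IGW satisfies the following for every $t\ge1$.

(i) At every load, $R_t\le C\,t\delta_t=C\sqrt{K\mathsf D(t)\,t}$.

(ii) If $\epsilon\ge C_*\delta_t$, then
$$R_t\le\frac{C\delta_t}{\epsilon^2}=\frac C{\epsilon^2}\sqrt{\frac{K\mathsf D(t)}t}.$$

*Proof sketch.* For (i), admitted work arrives at rate at most $1+h_s$, so the admitted backlog is $\mathcal O(t\delta_t)$. By Lemma 4.2, the number of deferred jobs exceeds the oracle's queue length by at most the same order.

For (ii), the work has average drift at most $-\epsilon/2$ on every interval ending at $t$, except on a rare event. A busy period much longer than $\epsilon^{-2}$ then requires a large martingale fluctuation. Such a fluctuation remains unlikely after weighting by $\ell_s$. Lemma 4.1 therefore charges about $\epsilon^{-2}$ jobs, at an expected cost of $\mathcal O(\delta_t)$ each. The full proof is in Appendix D.1. ∎

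Proposition 3.4 gives the following instances. The last uses the bound $\log\mathcal N(\zeta)=\mathcal O(K\zeta^{-d/\beta})$ of Kolmogorov and Tikhomirov (1959).

**Corollary 5.5.**

(a) In the logistic model of Bae, Kang and Lee (2026), without their covariance and slack assumptions, $R_t\le CK\sqrt{dt}$ for all $t$. If $\epsilon>0$ and $t\ge CdK^2/\epsilon^2$, then $R_t\le CK\epsilon^{-2}\sqrt{d/t}$.

(b) If in addition each server's parameter has at most $d_0$ nonzero entries and norm at most $S$, Theorem 5.4 holds with $\delta_t=\mathcal O\big(K\sqrt{d_0\log(2d(1+S)t)/t}\big)$.

(c) If $f^*$ lies in a finite class $\mathcal F$, Theorem 5.4 holds with $\delta_t=\sqrt{K\log(eK|\mathcal F|)/t}$.

(d) Fix $K$, $d$ and $\beta\in(0,1]$. If each $f^*(\cdot,k)$ is $\beta$-Hölder on $[0,1]^d$ with constant 1, Theorem 5.4 holds with $\delta_t=\Theta(t^{-\beta/(2\beta+d)})$.

## 6 Matching Lower Bounds

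**Hard Instances.** Let $K\ge2$ and let contexts be uniform on $m$ points $z_1,\dots,z_m$. For $\omega\in[K]^m$, set
$$f_\omega(z_i,k)=\tfrac12-\Delta\,\mathbf 1\{k\ne\omega_i\},\qquad \lambda=\frac{1-\epsilon}2.$$
This is the usual tabular family for contextual bandits (Agarwal et al., 2012), placed in a queue with slack $\epsilon$. We require
$$0<\Delta\le\alpha_1\min\{1,\sqrt{mK/t}\},\tag{4}$$
where $\alpha_1\le1/5$ is an absolute constant fixed in Appendix D.2.

**Regret Analysis.** Draw $\omega$ uniformly. A scheduler chooses its own contexts from the queue, so it could favor the few contexts whose best server it has identified. To control this, call $z_i$ *exposed* from the first round at whose start the posterior of $\omega_i$ has an atom larger than $2/3$. Call a round *informed* if it serves an exposed context. Let $\mathcal I(a)$ be the expected number of informed rounds in $[a,t-1]$.

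**Lemma 6.1.** Under (4), every deterministic policy satisfies $\mathcal I(a)\le4\,\mathbb E\,Q(a)+84\alpha_1(t-a)$ for $1\le a<t$.

A policy can thus have many informed rounds in a window only by entering it with a long queue, which is itself costly.

**Theorem 6.2.** There are absolute constants $\alpha_1,\alpha_2,\epsilon_0,t_0>0$ with the following property. Let $t\ge t_0$ and $-1\le\epsilon\le\epsilon_0$, and let $\Delta$ satisfy (4). For every policy, even one that knows $t$, $\epsilon$ and $\Delta$, some $\omega$ has
$$R_t\ge\begin{cases}\alpha_2\Delta\,t&\text{if }\epsilon\le\Delta/12,\\[2pt] \alpha_2\Delta\min\{t,\epsilon^{-2}\}&\text{if }\epsilon>\Delta/12.\end{cases}$$

*Proof sketch.* Each uninformed round loses at least $\Delta/3$ in departure probability. If this is well above the slack, the losses accumulate over the whole run. Otherwise a constant fraction of the losses from the last $\Theta(\min\{t,\epsilon^{-2}\})$ rounds survives until round $t$. The full proof is in Appendix D.2. ∎

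**Corollary 6.3.** Fix $K\ge2$ and let $t\ge t_0$. Consider either of these models:

- the logistic model with contexts and server parameters in the unit ball of $\mathbb R^d$, with $t\ge d^2K$ and $\delta_t=\Theta(\sqrt{d/t})$;
- the Hölder model of Corollary 5.5(d), with $\kappa=4$.

There is a constant $C'$ such that the minimax regret in round $t$, over instances with slack $\epsilon\in[-1,\epsilon_0]$, is
$$\Theta(t\delta_t)\ \text{ if }\epsilon\le\delta_t/C',\qquad\qquad\Theta(\delta_t/\epsilon^2)\ \text{ if }\epsilon\ge C'\delta_t.$$
In the logistic case the constants depend only on $K$.

*Proof.* The upper bounds are Corollary 5.5, where $\kappa=6$ suffices for the logistic model.

For the logistic lower bound, take $m=d$, $z_i=e_i$ and $\Delta=\alpha_1\sqrt{dK/t}$. Let the $i$th coordinate of server $k$'s parameter be $\mu^{-1}(f_\omega(e_i,k))$. Each coordinate has magnitude at most $5\Delta$, so the norm is at most $5\Delta\sqrt d\le1$.

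For the Hölder lower bound, let $j=\lceil t^{1/(2\beta+d)}\rceil$. Take a grid of $m=j^d$ points with spacing $1/j$, and $\Delta=\alpha_1j^{-\beta}$. Each $f_\omega(\cdot,k)$ is Hölder on the grid. It extends to the cube with the same constant and range by McShane's extension and clipping.

In both cases (4) holds and $\Delta=\Theta(\delta_t)$. Apply Theorem 6.2, noting that $\epsilon\ge\delta_t$ implies $\epsilon^{-2}\le t$. ∎

For $t\ge mK$, the finite class $\{f_\omega\}$ has $\log|\mathcal F|=m\log K$ and admits $\Delta=\alpha_1\sqrt{mK/t}$. So the rate in Corollary 5.5(c) is also optimal in $K$, up to a factor $\sqrt{\log K}$.

## 7 Conclusion

CQB-IGW controls queue length regret at all loads and times using only offline regression. For logistic and Hölder rates with a fixed number of servers, it attains the minimax order on both sides of the transition $\epsilon\asymp\delta_t$.

Several questions remain. In the logistic model our upper and lower rates differ by $\sqrt K$. With a shared parameter of dimension $p$ our rate is $\sqrt{Kp/t}$, so the $K$-free bound of WISE can be smaller when $K$ is much larger than $p$. We have not optimized the dependence on $\kappa$ or $\lambda$. Finally, we locate the transition up to a constant factor but do not determine the regret inside that window.

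## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

For $s<t$, let $Y_s$ and $Y_s^*$ be the numbers of attempts that job $s$ still needs at the start of round $t$ in the two queues. Given a policy's observed history, the unused uniform variables remain independent and uniform. A waiting job therefore has expected residual $1/r_s$ under the learner and $1/v_s$ under the oracle. Hence
$$R_t=\mathbb E\Big[\sum_sr_sY_s-\sum_sv_sY_s^*\Big].\tag{5}$$
The integrand is at most $W(t)$. This handles $\mathcal E^c$, and also $\{\Lambda=0\}$, where $W(t)=0$.

Now suppose $1\le\Lambda\le t/6$. All jobs that arrived before round $\sigma$ have left by the end of that round, and $\sigma\ge5t/6$. So in each round $i$ with $\sigma<i<t$, the learner serves a job of highest score.

For $z\in(0,1)$, let $W_z(i)$ be the learner's remaining work from jobs with $u_s>z$. Let $W_z^*(i)$ be the oracle's remaining work from jobs with $v_s>z$. For $\sigma\le i<t$,
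$$W_z(i+1)=(W_z(i)-1)^++S_i\mathbf 1\{u_i>z\},\qquad W_z^*(i+1)=(W_z^*(i)-1)^++S_i^*\mathbf 1\{v_i>z\},$$
and $(W_z(\sigma)-1)^+=0$. The map $w\mapsto(w-1)^+$ is nondecreasing and 1-Lipschitz, so
$$W_z(t)-W_z^*(t)\le\sum_{s=\sigma}^{t-1}\big(S_s\mathbf 1\{u_s>z\}-S_s^*\mathbf 1\{v_s>z\}\big)^+\le\sum_{s=\sigma}^{t-1}\big(S_s-S_s^*+S_s\mathbf 1\{v_s\le z<u_s\}\big).$$
Integrate over $z$ and use $v_s\ge r_s$:
$$\sum_su_sY_s-\sum_sv_sY_s^*\le\sum_{s=\sigma}^{t-1}\big(S_s-S_s^*+S_s(u_s-r_s)^+\big).$$
Also $\sum_s(r_s-u_s)Y_s\le\sum_{s=\sigma}^{t-1}S_s(r_s-u_s)^+$. Adding these two inequalities bounds the integrand of (5) by $\sum_{s=\sigma}^{t-1}\ell_s$. ∎

### A.2 Proof of Lemma 4.2

At each context, $\pi^\circ$ minimizes $\sum_k\pi(k|x)(c(x,k)-b^\circ)$. Taking expectations gives the first claim.

The second claim is trivial if $\rho\le1$, since then $N^\circ=\lambda$. Let $\rho>1$, and let $O_s$ indicate that job $s$ arrived and left the oracle's queue before round $t$. An attempt on context $x$ succeeds with probability $1/c^*(x)$, so $\mathbb E\sum_sO_sc^*(x_s)\le t-1$. We also have
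$$O_s\le A_s\Big(1-\frac{c^*(x_s)}{b^\circ}\Big)^++\frac{O_sc^*(x_s)}{b^\circ},\qquad \lambda\,\mathbb E\Big(1-\frac{c^*(x)}{b^\circ}\Big)^+=N^\circ-\frac1{b^\circ}.$$
Thus $\mathbb E\sum_sO_s\le(t-1)N^\circ$. Subtract this from the expected number of arrivals, $(t-1)\lambda$. ∎

## B Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Write $\hat L(\pi)=\langle\pi,\hat c_m\rangle$. Since $G_m=\hat c_m-b_m+(b_m-\hat c_m^*)^+$,
$$\langle\pi,G_m\rangle=\hat L(\pi)-b_mN(\pi)+\langle\pi,(b_m-\hat c_m^*)^+\rangle.$$
The last term is largest at $\pi=q_m$, which admits every job with $\hat c_m^*\le b_m$. Subtracting the identity for $q_m$ and using (3), we get for every rule $\pi$
$$0\le\langle\pi,G_m\rangle\le2\eta_m+\hat L(\pi)-\hat L(q_m)+b_m\big(N(q_m)-N(\pi)\big).\tag{6}$$

Let $E=e_m(q_m)+e_m(\pi^\circ)+\eta_m+\xi_m$, $\ D_L=L(q_m)-L^\circ$ and $D_N=N(q_m)-N^\circ$. Lemma 4.2 and (6) with $\pi=\pi^\circ$ give
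$$b^\circ D_N\le D_L\le b_mD_N+2E.\tag{7}$$

*Upper bounds.* If $\rho\le1$, then $D_N\le0$, so (7) gives $D_L\le2E$. If $\rho>1$, then $L^\circ=1$, and the choice of $b_m$ gives $\hat L(q_m)\le1+2\eta_m+\xi_m$. This inequality also holds for $m=0$, where $\hat L(q_0)=\lambda$. Again $D_L\le2E$. In both cases (7) and $b^\circ\ge1$ give $D_N\le2E$.

*Lower bounds.* If $b_m=\kappa$, every job is admitted and $D_N\ge0$. Otherwise $\widetilde L_m(b_m)=1+2\eta_m$ by continuity, so $L(q_m)\ge1-E$ and $D_L\ge-E$. Then (7) and $b_m\ge1$ give $D_N\ge-3E$. In both cases $D_L\ge b^\circ D_N\ge-3\kappa E$.

Therefore $|D_L|+\kappa|D_N|\le6\kappa E$. ∎

### B.2 Proof of Lemma 5.2

**Statistical error in one epoch.** Write $\mathsf D_m=\mathsf D(n_m)$. Condition on the variables of all earlier epochs. The records of epoch $m$ are then independent $\nu_m$-records, where $\nu_m(dx,k)=\lambda\mathcal D(dx)q_m(k|x)$. So Assumption 3.3 applies to $\hat f_{m+1}$.

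Condition also on the variables of the first block, which fixes $\hat f_{m+1}$. The function $\widetilde L_{m+1}/\kappa$ is then an average of $n_m$ i.i.d. continuous nondecreasing functions with values in $[0,1]$. Its mean is $b\mapsto\langle q_{m+1,b},\hat c_{m+1}\rangle/\kappa$, so Lemma E.1 applies to $\xi_{m+1}/\kappa$. Hence
$$V_m:=\frac{n_m\|\hat f_{m+1}-f^*\|_{\nu_m}^2}\gamma+\frac{n_m\xi_{m+1}^2}{\kappa^2}\quad\text{satisfies}\quad\mathbb E[e^{V_m}\mid\text{earlier epochs}]\le3e^{\mathsf D_m}\le e^{3\mathsf D_m}.\tag{8}$$

Put $\chi_m=\eta_m(1+V_m/\mathsf D_m)$. From $\eta_m^2=K\mathsf D_m/n_m$ and $|\hat c_{m+1}-c|\le\kappa^2|\hat f_{m+1}-f^*|$, we obtain
$$\frac K{\eta_m}\langle q_m,(\hat c_{m+1}-c)^2\rangle\le\gamma\kappa^4\chi_m,\qquad \eta_{m+1}+\xi_{m+1}\le2\kappa\chi_m.\tag{9}$$

**Induction over epochs.** Define $H_0=\kappa+\eta_0$ and $H_{m+1}=H_m/4+44\gamma\kappa^5\chi_m$. Then $H_m$ is determined by the epochs before $m$, and $\eta_m+\xi_m\le H_m$ by (9). We claim that, on every sample path,
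$$e_m(\pi)\le\frac{\Gamma(\pi)}{12\kappa}+H_m\qquad\text{for every rule }\pi.\tag{10}$$
For $m=0$ this holds because $e_0\le\kappa$.

Suppose (10) holds for $m$. Since $\Gamma(\pi^\circ)=0$, Lemma 5.1 gives $\Gamma(q_m)\le\Gamma(q_m)/2+18\kappa H_m$. Therefore
$$\Gamma(q_m)\le36\kappa H_m,\qquad e_m(q_m)\le4H_m.\tag{11}$$
By (6), (10) and (11),
$$\langle\pi,\eta_m+G_m\rangle\le3\eta_m+e_m(\pi)+e_m(q_m)+\Gamma(\pi)+\Gamma(q_m)\le2\Gamma(\pi)+44\kappa H_m.$$
The AM–GM inequality and the first part of (3) give, at every pair $(x,k)$,
$$|\hat c_{m+1}-c|\le\frac{\eta_m+G_m}{176\kappa}+\frac{44\kappa K}{\eta_m}\,q_m\,(\hat c_{m+1}-c)^2.$$
Apply $\langle\pi,\cdot\rangle$, using $\pi(k|x)\le1$ and (9) in the last term:
$$e_{m+1}(\pi)\le\frac{\Gamma(\pi)}{88\kappa}+\frac{H_m}4+44\gamma\kappa^5\chi_m.$$
This proves (10) for $m+1$. By (11), we may take $h_s=40\kappa H_m$ throughout epoch $m$.

**Tail of $Z_t$.** Let $\bar m$ be the epoch of round $t-1$, so that $t/6\le n_{\bar m}\le t$ by (2). Put $\Sigma=\sum_{m\le\bar m}2^{m-\bar m}H_m$.

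Consider a window of the last $n$ rounds. If $n\le t/2$, each of its rounds lies in an epoch with $n_m\ge t/12$, where $H_m\le12\Sigma$. If $n>t/2$, the sum of the $H_m$ over the window's rounds is at most $\sum_{m\le\bar m}3n_mH_m\le6n\Sigma$. Thus $Z_t\le480\kappa\Sigma$.

Since $\eta_j\le2^{(\bar m-j)/2}\eta_{\bar m}$, we have $\sum_{j\le\bar m}2^{j-\bar m}\eta_j\le4\eta_{\bar m}$. Unrolling the recursion for $H_m$ and using $\eta_0\ge1$ gives
$$Z_t\le C\Big(2^{-\bar m}\eta_0+\sum_{j<\bar m}2^{j-\bar m}\chi_j\Big)\le C\eta_{\bar m}\Big(1+\frac1{\mathsf D_{\bar m}}\sum_{j<\bar m}w_jV_j\Big),$$
where
$$w_j=\frac{2^{j-\bar m}\eta_j/\mathsf D_j}{\eta_{\bar m}/\mathsf D_{\bar m}}=\sqrt{\frac{n_j/\mathsf D_j}{n_{\bar m}/\mathsf D_{\bar m}}}\le1,\qquad \sum_{j<\bar m}w_j\mathsf D_j\le4\mathsf D_{\bar m}.$$
By (8), conditional Jensen's inequality and the tower rule, $\mathbb E\exp(\sum_jw_jV_j)\le e^{12\mathsf D_{\bar m}}$. So $\sum_jw_jV_j\le12\mathsf D_{\bar m}+u\mathsf D(t)$ with probability at least $1-e^{-u\mathsf D(t)}$. The lemma follows because $\eta_{\bar m}\le\sqrt6\,\delta_t$ and $\mathsf D(t)\le6\mathsf D_{\bar m}$. ∎

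### B.3 Proof of Lemma 5.3

Let $s$ lie in epoch $m$. Condition on $\mathcal H_{s-1}$, on $A_s=1$ and on $(x_s,k_s,I_s)$. We can write $S_s=S_s^*+BS'$ with three independent variables: $S_s^*$ is geometric with parameter $v_s$, $B\sim\mathrm{Bern}(1-r_s/v_s)$, and $S'$ is geometric with parameter $r_s$. The geometric variables have fifth moments at most $C$. The conditional mean of $\ell_s(1+S_s)^4$ is therefore at most
$$C\big(1-r_s/v_s+|u_s-r_s|\big).$$
For an admitted job, the bracket is at most $(c-c^*)+|\hat c_m-c|$, evaluated at $(x_s,k_s)$. For a deferred job it is at most 2. Hence
$$\mathbb E[\ell_s(1+S_s)^4\mid\mathcal H_{s-1}]\le C\big(\langle q_m,c-c^*\rangle+e_m(q_m)+\lambda-N(q_m)\big).$$
Since $\rho\le1$, we have $N^\circ=\lambda$ and $L^\circ=\rho$. So $\lambda-N(q_m)\le\Gamma(q_m)$, and
$$\langle q_m,c-c^*\rangle\le L(q_m)-\rho+\kappa(\lambda-N(q_m))\le\Gamma(q_m).$$
This proves the first claim. The second follows from $S_s\le S_s^*+\ell_s$ and $\mathbb E[S_s^*\mid\mathcal H_{s-1}]=\rho$. ∎

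## C Proof of Lemma 6.1

We compare with a null instance, as in Auer et al. (2002). Condition on all arrivals and contexts in rounds $1,\dots,t-1$. This does not change the posterior of $\omega$ in any round, because future arrivals are independent of $\omega$ and the past. Let $N_i$ be the number of arrivals with context $z_i$.

Let $P_k$ be the law of $(\omega_{-i},\text{history before round }t)$ given $\omega_i=k$. Let $P_0$ be the corresponding law when every server has rate $1/2-\Delta$ at $z_i$. All rates are at least $1/4$, so the expected number of attempts at $z_i$ under $P_0$ is at most $4N_i$. Since $\mathrm{KL}(\mathrm{Bern}(\frac12-\Delta)\,\|\,\mathrm{Bern}(\frac12))\le4\Delta^2$, the chain rule gives $\sum_k\mathrm{KL}(P_0\|P_k)\le16\Delta^2N_i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_k\mathrm{TV}(P_0,P_k)\le\Delta\sqrt{8N_i/K}.$$

Let $F_i$ be the event that $z_i$ is exposed by round $t$. On $F_i$, let $\hat\omega_i$ be the posterior mode at the moment of exposure. The variable
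$$\mathbf 1_{F_i}\big(\mathbf 1\{\hat\omega_i=\omega_i\}-\tfrac12\big)$$
takes values in $[-\frac12,\frac12]$. Its mean is at least $\mathbb P(F_i)/6$ under the true joint law. Its mean is at most zero if $\omega_i$ is uniform and the history is drawn independently from $P_0$. Therefore
$$\mathbb P(F_i\mid\text{arrivals and contexts})\le17\Delta\sqrt{N_i/K}.$$

Given that job $s$ arrives with context $z_i$, the mean of $N_i$ is at most $1+t/m$. By Jensen's inequality and (4), the probability that round $s$ brings a job whose context is exposed by round $t$ is at most
$$17\Delta\sqrt{(1+t/m)/K}\le21\alpha_1.$$
Each informed round produces a departure with conditional probability at least $1/4$. A job that leaves in an informed round of $[a,t-1]$ was either waiting in round $a$, or arrived in $[a,t-1]$ with a context exposed by round $t$. Thus $\mathcal I(a)/4\le\mathbb E\,Q(a)+21\alpha_1(t-a)$. ∎

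## D Regret Analyses

### D.1 Proof of Theorem 5.4

Since $R_1=0$, assume $t\ge2$. Recall that $t\delta_t\ge\sqrt t$.

**Part (i).** Admitted jobs have positive scores, and only admitted jobs are ever forced. So the algorithm serves an admitted job whenever one is waiting. The remaining admitted work $W^{\rm a}$ therefore obeys $W^{\rm a}(s+1)=(W^{\rm a}(s)-1)^++I_sS_s$, which gives
$$W^{\rm a}(t)=1+\max_{1\le n<t}\sum_{s=t-n}^{t-1}(I_sS_s-1).$$
In epoch $m$, $\mathbb E[I_sS_s\mid\mathcal H_{s-1}]=L(q_m)\le1+h_s$. Lemma E.2, applied to the centered increments, and Lemma 5.2 yield
$$\mathbb E\,W^{\rm a}(t)\le1+C\sqrt t+t\,\mathbb EZ_t\le Ct\delta_t.$$
Round $s$ brings a deferred job with conditional probability $\lambda-N(q_m)\le\lambda-N^\circ+h_s$. The queue length is at most $W^{\rm a}(t)$ plus the number of deferred arrivals, so
$$\mathbb E\,Q(t)\le(t-1)(\lambda-N^\circ)+Ct\delta_t.$$
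Lemma 4.2 completes the proof of (i).

**Part (ii).** Let $X_s=S_s-\mathbb E[S_s\mid\mathcal H_{s-1}]$. For an interval $J$, let $M(J)$ be the largest value of $|\sum_{s\in J'}X_s|$ over subintervals $J'\subseteq J$. The conditional eighth moments of $X_s$ are at most $C$, so Lemma E.2 applies. Put $J_n=[t-n,t-1]$ and
$$\mathcal E=\{C_2Z_t\le\epsilon/2,\ \Lambda\le t/6\}.$$
By (1) and Lemma 5.3,
$$C_2Z_t\le\epsilon/2\ \text{ and }\ \Lambda\ge1\quad\Longrightarrow\quad M(J_\Lambda)\ge\epsilon\Lambda/2.\tag{12}$$
We bound the two terms of Lemma 4.1.

*The term on $\mathcal E$.* Let $n<t/3$ and $s\in J_n$. Then $\mathbb E\,\ell_s\le C_2\|h_s\|_2\le C\delta_t$. Let $J^-$ and $J^+$ be the parts of $J_n$ strictly before and after $s$, so that
$$M(J_n)\le M(J^-)+|X_s|+M(J^+).$$
We treat the three pieces in turn.

- Conditioning on $\mathcal H_{s-1}$ and applying Cauchy–Schwarz gives $\mathbb E[\ell_sM(J^-)^4]\le C_2\|h_s\|_2\|M(J^-)^4\|_2\le C\delta_tn^2$.
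- Since $|X_s|\le\kappa(1+S_s)$, Lemma 5.3 gives $\mathbb E[\ell_sX_s^4]\le C\delta_t$.
- Conditioning on $\mathcal H_s$ gives $\mathbb E[\ell_sM(J^+)^4]\le Cn^2\,\mathbb E\,\ell_s\le C\delta_tn^2$.

Hence $\mathbb E[\ell_sM(J_n)^4]\le C\delta_tn^2$. On $\mathcal E\cap\{n/2<\Lambda\le n\}$, (12) gives $M(J_n)\ge\epsilon n/4$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1\{n/2<\Lambda\le n\}\sum_{s\in J_n}\ell_s\Big]\le C\delta_t\,n\min\{1,(\epsilon^2n)^{-2}\}.$$
The powers of two $n=1,2,4,\dots$ below $t/3$ cover the range $1\le\Lambda\le t/6$. Summing over them gives at most $C\delta_t/\epsilon^2$.

*The term on $\mathcal E^c$.* By (1) and Lemma 5.3, $W(t)\le1+M(J_{t-1})+C_2tZ_t$. Hence $\|W(t)\|_2\le Ct\delta_t$. By (12),
$$\mathbb P(\mathcal E^c)\le\mathbb P(C_2Z_t>\epsilon/2)+\mathbb P\big(M(J_{t-1})\ge\epsilon t/12\big).$$
The last probability is at most $C(\epsilon^2t)^{-2}$ by the fourth moment bound.

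For the other probability, put $y=\epsilon/\delta_t\ge C_*$. Choose $C_*\ge1$ so that $y/(2C_1C_2)-1\ge4(1+\log y)$ for all $y\ge C_*$. We have $\mathsf D(t)\ge1$ and $K\mathsf D(t)\le e^{2\mathsf D(t)}$. So Lemma 5.2 gives
$$\mathbb P(C_2Z_t>\epsilon/2)\le e^{-4\mathsf D(t)(1+\log y)}\le\big(y^2K\mathsf D(t)\big)^{-2}=(\epsilon^2t)^{-2}.$$
By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E^c}W(t)]\le\frac{Ct\delta_t}{\epsilon^2t}=\frac{C\delta_t}{\epsilon^2}.$$
Adding the two terms proves (ii). ∎

### D.2 Proof of Theorem 6.2

Let $\bar R$ be the regret averaged over a uniform $\omega$. It suffices to bound $\bar R$ from below for deterministic policies. Write $\epsilon_+=\max\{\epsilon,0\}$ and
$$\tau=\big\lfloor\min\{(t-1)/2,\ \epsilon_+^{-2}\}\big\rfloor,\qquad J=[t-\tau,t-1],$$
with $0^{-2}=\infty$. Taking $t_0$ large and $\epsilon_0$ small makes $\tau$ exceed any prescribed absolute constant.

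**A telescoping identity.** For every $\omega$, the oracle's queue length is the Markov chain $q\mapsto(q-B)^++A$, with independent $B\sim\mathrm{Bern}(1/2)$ and $A\sim\mathrm{Bern}(\lambda)$. Let $\Psi_j(q)$ be its mean after $j$ steps from $q$. This is nondecreasing in $q$.

Let $d_s\le1/2$ be the learner's departure probability in round $s$ given its observed history. In every uninformed round, including idle and empty ones, $d_s\le1/2-\Delta/3$. Telescoping $\Psi_{t-s}(Q(s))$, as in the policy-switching argument of Bae, Kang and Lee (2026), gives
$$\bar R=\sum_{s<t}\mathbb E\big[\mathbf 1\{Q(s)\ge1\}(\tfrac12-d_s)\,\psi_s(Q(s))\big],\tag{13}$$
where
$$\psi_s(q)=\mathbb E\big[\Psi_{t-s-1}(q+A)-\Psi_{t-s-1}(q-1+A)\big]\ge0.$$

**Errors in $J$ persist.** Consider the random walk with steps $A-B$. Over at most $\tau$ steps its mean is at least $-\epsilon_+\tau/2\ge-\sqrt\tau/2$. Each step has variance in $[1/4,1/2]$. Fix $s\in J$.

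First, $\psi_s(q)\ge1/2$ whenever $q\ge3\sqrt\tau$. Indeed, two copies of the chain driven by the same steps stay ordered, and they stay one apart while the lower copy is positive. The lower copy starts at height at least $2\sqrt\tau$. By Kolmogorov's maximal inequality, the centered walk stays within $\sqrt\tau$ for $\tau$ steps with probability at least $1/2$. On that event the lower copy stays positive.

Second, the learner's departures can be dominated by i.i.d. $\mathrm{Bern}(1/2)$ variables $B_i$ that are independent of the arrivals. Thus $Q(s)\ge\sum_{i=s-\tau}^{s-1}(A_i-B_i)$. The level $3\sqrt\tau$ is at most seven standard deviations above the mean of this sum. By the Berry–Esseen theorem, once $\tau$ is large,
$$\mathbb P(Q(s)\ge3\sqrt\tau)\ge\alpha_3,$$
where $\alpha_3$ is half the probability that a standard normal variable exceeds 7.

Keeping in (13) only the uninformed rounds of $J$ with $Q(s)\ge3\sqrt\tau$, we obtain
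$$\bar R\ge\frac\Delta6\big(\alpha_3\tau-\mathcal I(t-\tau)\big).\tag{14}$$
Fix $\alpha_1=\alpha_3/672$, and require $\epsilon_0\le\alpha_3/24$.

**Case 1: $\epsilon_+^2(t-1)\le2$.** Here $\tau\ge t/4$. Lemma 6.1 gives
$$\mathcal I(t-\tau)\le\mathcal I(1)\le84\alpha_1t\le\alpha_3\tau/2.$$
So (14) gives $\bar R\ge\alpha_3\Delta t/48$, which implies both bounds of the theorem.

**Case 2: $\epsilon_+^2(t-1)>2$.** Here $\epsilon>0$ and $\tau\ge\epsilon^{-2}/2$. The oracle's chain starts from zero and is monotone, so its mean is at most its stationary mean:
$$\mathbb E\,Q^*(t)\le\frac{\lambda(1-\lambda)}{1/2-\lambda}\le\frac1{2\epsilon}\le\epsilon\tau.$$
The learner's queue has drift at least $-\epsilon/2$, so
$$\mathbb E\,Q(t-\tau)\le\mathbb E\,Q(t)+\epsilon\tau/2\le\bar R+\tfrac32\epsilon\tau.$$
Lemma 6.1 then gives
$$\mathcal I(t-\tau)\le4\bar R+(6\epsilon+84\alpha_1)\tau\le4\bar R+\alpha_3\tau/2.$$
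Substituting into (14) and using $\Delta\le1/4$, we get
$$\bar R\ge\frac{\alpha_3\Delta\tau}{14}\ge\frac{\alpha_3\Delta}{28\epsilon^2}.$$

It remains to treat $\epsilon\le\Delta/12$ within Case 2. Counting departures over the whole run,
$$\mathbb E\,Q(t)\ge-\frac{\epsilon(t-1)}2+\frac\Delta3\big(t-1-\mathcal I(1)\big)\ge\frac{\Delta t}6-\frac{\epsilon t}2.$$
Since $\mathbb E\,Q^*(t)\le\epsilon\tau\le\epsilon t/2$, we conclude that $\bar R\ge\Delta t/6-\epsilon t\ge\Delta t/12$. ∎

## E Auxiliary Lemmas

In this appendix, $C'$ denotes an absolute constant.

**Lemma E.1.** Let $F_1,\dots,F_n$ be i.i.d. random continuous nondecreasing functions from a compact interval to $[0,1]$. Let $\xi=\sup_b|n^{-1}\sum_iF_i(b)-\mathbb EF_1(b)|$. Then $\mathbb Ee^{n\xi^2}\le3$.

*Proof.* Given the $F_i$, draw independent real variables $T_i$ with $\mathbb P(T_i\le b\mid F_i)=F_i(b)$ on the interval. Let $\xi'$ be the sup-norm distance between the empirical and true distribution functions of the $T_i$. Conditional Jensen's inequality gives $\mathbb Ee^{n\xi^2}\le\mathbb Ee^{n\xi'^2}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(n\xi'^2>w)\le2e^{-2w}$. Integrating gives $\mathbb Ee^{n\xi'^2}\le1+\int_0^\infty2e^{-w}\,dw=3$. ∎

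**Lemma E.2.** Let $(X_s)$ be martingale differences with $\mathbb E[X_s^8\mid\mathcal H_{s-1}]\le B^8$. Let $M(J)$ be the largest absolute sum over subintervals of a deterministic interval $J$. Then, for $1\le j\le8$,
$$\mathbb E[M(J)^j\mid\mathcal H_{\min J-1}]\le C'B^j|J|^{j/2}.$$

*Proof.* The variable $M(J)$ is at most twice the largest absolute partial sum. The inequalities of Doob and Burkholder (1973) bound its conditional eighth moment by a constant times that of $(\sum_{s\in J}X_s^2)^{1/2}$. By convexity, the latter is at most $B^8|J|^4$. Lower moments follow from Jensen's inequality. ∎

**Lemma E.3** (Wainwright, 2019, Theorem 14.1). Let $z_1,\dots,z_n$ be i.i.d. and let $\varepsilon_i$ be independent random signs. Let $\mathcal G$ be a class of functions bounded by $B$ and closed under multiplication by scalars in $[0,1]$. Suppose $r_n>0$ satisfies
$$\mathbb E\sup_{g\in\mathcal G,\ \|g\|_2\le r_n}\Big|\frac1n\sum_i\varepsilon_ig(z_i)\Big|\le\frac{r_n^2}B.$$
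Then for each $r\ge r_n$, with probability at least $1-C'e^{-nr^2/(C'B^2)}$, every $g\in\mathcal G$ satisfies $\|g\|_2^2\le\frac2n\sum_ig(z_i)^2+r^2$.

**Proof of Proposition 3.4.** Both arguments are standard, and we include them to obtain the form required by Assumption 3.3. Clipping cannot increase the error, so we analyze the unclipped estimators. All error and noise terms are defined as zero on blank records.

(a) Take $\zeta$ whose objective is within 1 of the infimum, and a minimal $\zeta$-cover by $[0,1]$-valued functions. For $f$ in the cover, put $g=f-f^*$. Its excess squared loss is
$$T(f)=\sum_i\big(g_i^2-2g_i(y_i-f_i^*)\big),$$
where the subscript $i$ denotes evaluation at record $i$. Hoeffding's lemma and $e^{-g^2/2}\le1-g^2/3$ for $|g|\le1$ give $\mathbb Ee^{-T(f)}\le e^{-n\|g\|_\nu^2/3}$.

For a cover element $\bar f$ within $\zeta$ of $f^*$, Hoeffding's lemma also gives $\mathbb Ee^{T(\bar f)}\le e^{3n\zeta^2/2}$. Since $T(\hat f)\le T(\bar f)$, Cauchy–Schwarz yields
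$$\mathbb Ee^{n\|\hat f-f^*\|_\nu^2/6}\le\Big(\sum_f\mathbb Ee^{n\|f-f^*\|_\nu^2/3-T(f)}\Big)^{1/2}\big(\mathbb Ee^{T(\bar f)}\big)^{1/2}\le\sqrt{\mathcal N(\zeta)}\,e^{3n\zeta^2/4}\le e^{\mathsf D(n)}.$$

(b) Let $g=\phi^\top(\hat\theta-\theta^*)$ and $\varsigma_i=y_i-f_i^*$. Optimality of $\hat\theta$ and Taylor's theorem give $\frac1{2\kappa}\sum_ig_i^2\le\sum_i\varsigma_ig_i$. Let $P$ be the orthogonal projection onto the column space of the design matrix. Then $\sum_ig_i^2\le4\kappa^2\|P\varsigma\|^2$.

Let $\Xi$ be an independent standard Gaussian vector. Conditionally on the design, Hoeffding's lemma gives
$$\mathbb Ee^{\|P\varsigma\|^2}=\mathbb Ee^{\sqrt2\langle P\Xi,\varsigma\rangle}\le\mathbb Ee^{\|P\Xi\|^2/4}\le2^{p/2}.$$

Since $\dot\mu(z)\le e^{-|z|}$, the class $\{\phi^\top(\theta-\theta^*):\theta\in\Theta\}$ is bounded by $B=2\log\kappa$. It is convex, contains zero, and lies in a linear space of dimension at most $p$. Expanding in an orthonormal basis of that space bounds the expectation in Lemma E.3 by $r_n\sqrt{p/n}$. So that lemma applies with $r_n=B\sqrt{p/n}$.

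Combining the two tail bounds and using $|\hat f-f^*|\le|g|$, we obtain
$$\mathbb P\big(n\|\hat f-f^*\|_\nu^2>C'\kappa^2(p+u)\big)\le e^{-u}\qquad\text{for all }u\ge0.$$
With $\gamma=2C'\kappa^2$, the required exponential moment is at most $2e^{p/2}\le e^{\mathsf D(n)}$. ∎
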